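# The Computational Limits of Defense Against $\ell_p$ Reward Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study defenses against attacks that force a target policy by changing the rewards as little as possible in $\ell_p$ norm. For $p=2$, Banihashem, Singla and Radanovic showed that a linear program finds the policy with the best worst-case score under the true rewards. We determine how far this result extends, assuming $\mathrm P\ne\mathrm{NP}$. a) In their setting, the optimal score can be computed efficiently only for $p\in\{1,2\}$. For every other $p\in[1,\infty]$, scores near $1$ cannot be distinguished from scores near $0$ or below. b) If the true rewards are known to lie in $[0,1]$, the best additive loss of an efficient defense is exactly an explicit constant $g(p)$, which vanishes only at $p=2$. A linear program attains this threshold up to an arbitrarily small error.

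## 1 Introduction

A reward poisoning attack edits the rewards of a reinforcement learning (RL) agent so that the agent adopts a policy of the attacker's choice. In the standard formulation, the attacker minimizes the $\ell_p$ norm of the edit [3, 4]. This is a convex problem for every $p\ge1$.

Banihashem, Singla and Radanovic [1] observed that a minimal edit leaks information. From the poisoned rewards, the agent can infer which true rewards are plausible, and then maximize its worst-case score over them. For $p=2$ they reduce this to a linear program, whose value certifies the agent's true score. The choice of $p$, however, belongs to the attacker. This leads to our question: *How much of the optimal defense can be obtained efficiently when the attack cost is not Euclidean?*

We measure a defense by its *loss*, the amount by which its worst-case score falls short of the best possible one. The table gives the infimum of the losses achievable in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$.

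| Attack cost | Setting of [1], poisoned rewards in $[0,1]$ | True rewards known to be in $[0,1]$ |
|---|---|---|
| $p=2$ | $0$ [1] | $0$ |
| $p=1$ | $0$ (see [2]) | $1$ |
| rational $p\in(1,\infty)$, $p\ne2$ | $1$ | $g(p)\in(0,1)$ |
| $p=\infty$ | optimal score is inapproximable | $1$ |

**Contributions.**

- We classify all $\ell_p$ norms in the setting of [1]. Outside $p\in\{1,2\}$, the problem is hard even with two actions and any fixed positive discount factor (Theorem 1).
- For true rewards in $[0,1]$, we give a linear program that returns a policy and a certificate, both within $g(p)+\delta$ of optimal (Theorem 2).
- We prove that $g(p)$ cannot be improved, either for the certificate or for the policy alone (Theorem 3).

## 2 Related Work

**Reward poisoning attacks.** We use the attack model of [3, 4]. Recent work characterizes which linear MDPs can be attacked cheaply [5], whereas we study the defender's computation.

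**Defenses that invert the attack.** The closest work is [1] and its journal version [2]. The latter treats generic attack costs and shows that the form of the cost affects both guarantees and tractability. To our knowledge, its tractable cases are $\ell_1$ and $\ell_2$, and its hardness result concerns the nonconvex $\ell_0$ cost. We know of no earlier hardness result for a norm cost, and of no approximation threshold. Nika et al. [6] study an online version with an adaptive attacker.

**Robust planning.** Robust MDPs usually come with a given convex uncertainty set, such as a polytope of costs [7] or $L_p$ balls of transitions [8]. Here the uncertainty set is the preimage of a point under an $\ell_p$ projection, and it is generally not convex.

**Hardness of continuous optimization.** Our proofs build on several existing ideas. Encoding two-prover games in polytopes goes back to work on nonlinear programming and norm maximization [9, 10]. Using random linear forms to separate concentrated from spread-out labelings is familiar from geometric hardness results [11]. Bounding the error of a separable relaxation coordinate by coordinate is standard [12]. The pruning argument in Theorem 3(b) comes from [13–15]. Linearizing a nonlinear function by adding noise is known in control theory as dithering [16].

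## 3 Formal Setting

### 3.1 Preliminaries

We consider a finite ergodic MDP $(S,A,R,P,\gamma,\sigma)$ with $|A|\geq 2$, discount factor $\gamma<1$ and initial distribution $\sigma$. A policy $\pi$ has state occupancy measure $\mu^\pi$ and state-action occupancy measure $\psi^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. These are probability vectors determined by

$$\mu^\pi(s')=(1-\gamma)\sigma(s')+\gamma\sum_{s,a}\psi^\pi(s,a)P(s,a,s').\tag{1}$$

The set $\Psi$ of all $\psi^\pi$ is the polytope given by (1) and nonnegativity. A policy is recovered from $\psi\in\Psi$ by $\pi(a|s)\propto\psi(s,a)$ [17]. The *score* of $\pi$ is $\rho^\pi(R)=\langle\psi^\pi,R\rangle$.

### 3.2 Reward Poisoning Attacks

Let $\overline R$ be the true reward function, $\pi_\dagger$ a deterministic target policy, and $\epsilon>0$ a margin. Let $\pi_\dagger\{s;a\}$ be the policy that takes action $a$ in state $s$ and otherwise follows $\pi_\dagger$. Put $\Phi_{s,a}=\psi^{\pi_\dagger\{s;a\}}-\psi^{\pi_\dagger}$. The poisoned reward function $\widehat R$ is a solution of

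$$\min_R\|R-\overline R\|_p\quad\text{s.t.}\quad\langle\Phi_{s,a},R\rangle\le-\epsilon\quad\forall s,\ a\ne\pi_\dagger(s).\tag{P1}$$

By [4, Lemma 1], the constraints say that $\pi_\dagger$ beats every other deterministic policy by $\epsilon$. We write $\mathcal A_p(\overline R)$ for the set of solutions.

### 3.3 Problem Statement

The exponent $p$ is fixed and known. The agent receives $P,\gamma,\sigma,\widehat R,\pi_\dagger,\epsilon$ as rational data. Its set $\mathcal U$ of *plausible* true rewards is one of the following.

- *Unknown range*, the setting of [1]: $\mathcal U=\{R:\widehat R\in\mathcal A_p(R)\}$.
- *Known range*: $\mathcal U=\{R\in[0,1]^{S\times A}:\widehat R\in\mathcal A_p(R)\}$.

The second setting is a basic case of the informed priors proposed as future work in [1]. In both settings the attacker solves (P1), and we assume $\mathcal U\neq\emptyset$. The defense problem is

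$$\mathrm{OPT}=\max_\pi W(\pi),\qquad W(\pi)=\inf_{R\in\mathcal U}\rho^\pi(R).\tag{P2}$$

A defense has *loss at most* $\lambda$ if it always outputs a policy with $W(\pi)\ge\mathrm{OPT}-\lambda$.

## 4 Unknown Range Setting

Proofs for this section and the next are in the Appendix.

### 4.1 Plausible Rewards and Safe Policies

Let $K$ be the cone generated by those $\Phi_{s,a}$ whose constraint in (P1) is tight at $\widehat R$. For $1<p<\infty$, put $r=1/(p-1)$ and

$$h(d)=\operatorname{sgn}(d)|d|^{p-1},\qquad f(x)=h^{-1}(x)=\operatorname{sgn}(x)|x|^{r}.$$

For $p=\infty$, put $r=0$, with $f(x)=1$ for $x>0$ and $f(x)=-1$ for $x\le0$. These functions act on vectors coordinatewise. The following optimality condition is standard, and its case $p=2$ is Lemma 1 of [1].

**Lemma 1.** *Let $\widehat R$ be feasible for (P1) and let $d=R-\widehat R$. Then $\widehat R\in\mathcal A_p(R)$ if and only if:*

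- *for $1<p<\infty$: $d=f(x)$ for some $x\in K$;*
- *for $p=1$: some $x\in K$ has $\|x\|_\infty\le1$ and $x=\operatorname{sgn}d$ wherever $d\ne0$;*
- *for $p=\infty$: $d=0$, or some nonzero $x\in K$ has $d=\|d\|_\infty\operatorname{sgn}x$ wherever $x\ne0$.*

We call $x$ a *witness* for $R$. The set $\mathcal U-\widehat R$ contains $0$ and is closed under positive scaling. Hence $W(\pi)$ is either $\rho^\pi(\widehat R)$ or $-\infty$, and we call $\pi$ *safe* in the first case. For $1<p\le\infty$,

$$\pi\text{ is safe}\iff\langle\psi^\pi,f(x)\rangle\ge0\quad\text{for all }x\in K\setminus\{0\}.\tag{2}$$

For $p=\infty$, this holds because $f(x)$ is the coordinatewise smallest $d$ of norm $1$ with witness $x$.

We recall the two tractable cases. For $p=2$, it suffices to check (2) on the generators of $K$. For $p=1$, a policy is safe exactly when $\psi^\pi$ vanishes on each coordinate where some $x\in K$ with $\|x\|_\infty\le1$ equals $-1$. These coordinates can be found by linear programming. In both cases (P2) becomes a linear program.

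Vectors in $K$ are nonnegative on non-target actions. So for $p<\infty$, as noted in [1] for $p=2$, any policy that never takes a target action is safe. If $\widehat R$ takes values in $[0,1]$, this trivial defense has loss at most $1$.

### 4.2 Hardness of Defense

**Theorem 1.** *Fix $p\in(1,\infty]\setminus\{2\}$, a rational $\gamma\in(0,1)$, and $\delta\in(0,1/3)$. There is a polynomial-time map from Boolean formulas $\varphi$ to instances with two actions and $\widehat R\in[0,1]^{S\times A}$ such that:*

- *if $\varphi$ is unsatisfiable, then $\pi_\dagger$ is safe and $\mathrm{OPT}\ge1-\delta$;*
- *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le\delta$.*

*For $p<\infty$, no polynomial-time defense has loss at most $1-3\delta$ on these instances unless $\mathrm P=\mathrm{NP}$.*

Thus, for finite $p\notin\{1,2\}$, no efficient defense beats the guarantee of the trivial one by a constant. This holds however close $p$ is to $2$.

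## 5 Known Range Setting

Theorem 1 uses the fact that a small violation of (2) can be scaled up without limit. A known reward range prevents this. For $1<p<\infty$, define

$$g(p)=\sup_{d_0<d_1<d_2}\left|\frac{d_1-d_0}{d_2-d_0}-\frac{h(d_1)-h(d_0)}{h(d_2)-h(d_0)}\right|,\tag{3}$$

and set $g(1)=g(\infty)=1$. This constant measures how far $h$ is from affine.

**Proposition 1.** *For $1<p<\infty$,*

$$g(p)=\max_{c,\xi\in[0,1]}\big(\xi-H_c(\xi)\big),\qquad H_c(\xi)=\frac{h(\xi-c)-h(-c)}{h(1-c)-h(-c)}.$$

*Moreover, $g(p)=g(p/(p-1))<1$, and $g(p)=0$ exactly when $p=2$. We have $g(p)=\Theta(|p-2|)$ as $p\to2$, and $g(p)\to1$ as $p\to1$ or $p\to\infty$.*

For example, $g(3)=g(3/2)\approx0.31$.

### 5.1 An Efficient Defense Policy

Let $1<p<\infty$. By Lemma 1, $\mathcal U=\widehat R+f(X)$, where

$$X=\{x\in K:\ x(s,a)\in J_{s,a}\ \ \forall s,a\},\qquad J_{s,a}=\big[h(-\widehat R(s,a)),\ h(1-\widehat R(s,a))\big].$$

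Lemma 5 in the Appendix gives affine functions $f_{s,a}$ with $f_{s,a}\le f\le f_{s,a}+g(p)$ on $J_{s,a}$. Consider

$$\max_{\psi\in\Psi}\ \min_{x\in X}\ \sum_{s,a}\psi(s,a)\Big(\widehat R(s,a)+f_{s,a}(x(s,a))\Big).\tag{P3}$$

Dualizing the inner problem turns (P3) into a linear program. It treats the attacker's optimality condition as affine, which is exact for $p=2$.

**Theorem 2.** *Fix a rational $p\in(1,\infty)$ and $\delta>0$. A rational approximation of (P3) yields, in polynomial time, a policy $\pi_{\mathcal D}$ and a number $V$ such that*

$$V\le W(\pi_{\mathcal D})\le\mathrm{OPT}\le V+g(p)+\delta.$$

In particular, $V$ is a certified lower bound on the true score $\rho^{\pi_{\mathcal D}}(\overline R)$. For $p\in\{1,\infty\}$, the same inequalities hold with $V=0$ and any policy.

### 5.2 A Matching Lower Bound

**Theorem 3.** *Fix $p\in[1,\infty]$, a rational $\gamma\in(0,1)$, and $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, the following hold for instances with discount factor $\gamma$.*

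*(a) No polynomial-time algorithm outputs $V$ with $V\le\mathrm{OPT}\le V+g(p)-\delta$, even with two actions.*

*(b) No polynomial-time defense has loss at most $\gamma\, g(p)-\delta$, even with $O(1/\delta)$ actions.*

By part (a), the certificate of Theorem 2 is optimal for every positive discount factor. Part (b) applies to defenses that output no certificate. Since $\gamma$ can be arbitrarily close to $1$, the infimum of the losses of efficient defenses is exactly $g(p)$.

The proof uses the attacker's optimality conditions to encode a Label Cover polytope. If the underlying formula is satisfiable, the relevant coordinates of a witness can sit near the two ends of their intervals. Otherwise, almost all of them lie near one interior point. The mean witness is the same in both cases, but the mean true reward differs by the gap between $f$ and its chord.

## 6 Concluding Discussions

Among the $\ell_p$ norms, the Euclidean cost of [1] is the only one whose optimal defense is tractable both with and without a known reward range. We close with remarks on the scope of these results.

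**Unknown attack parameter.** Our hard instances have tight constraints. A larger margin would make $\widehat R$ infeasible, and a smaller one is consistent only with $R=\widehat R$. So $\mathcal U$ is unchanged if the agent knows only an upper bound on $\epsilon$, and the lower bounds carry over.

**Size of the parameters.** Theorem 1 uses exponentially small probabilities. In Theorem 3, the margin and all transition probabilities are at least inverse polynomial.

**Remaining questions.** For fixed $\gamma$ and defenses without certificates, we only place the threshold between $\gamma g(p)$ and $g(p)$. Also, the instances of Theorem 3 have poisoned rewards in $[0,2]$. We do not determine the threshold when these are promised to lie in $[0,1]$ as well.

## References

[1] K. Banihashem, A. Singla, G. Radanovic. Defense against reward poisoning attacks in reinforcement learning. arXiv:2102.05776, 2021.

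[2] K. Banihashem, A. Singla, G. Radanovic. Defense against reward poisoning attacks in reinforcement learning. *TMLR*, 2023.

[3] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. *NeurIPS*, 2019.

[4] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching in reinforcement learning via environment poisoning attacks. arXiv:2011.10824, 2020.

[5] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

[6] A. Nika, A. Singla, G. Radanovic. Online defense strategies for reinforcement learning against adaptive reward poisoning. *AISTATS*, 2023.

[7] H. B. McMahan, G. J. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

[8] A. Asadi, K. Chatterjee, A. Montaseri, A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.

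[9] M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.

[10] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.

[11] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.

[12] M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158, 2014.

[13] M. Agrawal, V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoret. Comput. Sci.*, 1996.

[14] R. Beigel, M. Kummer, F. Stephan. Approximable sets. *Inform. and Comput.*, 1995.

[15] M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.

[16] G. Zames, N. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 1976.

[17] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

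[18] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

## A List of Appendices

- Appendix B states the published results that we use.
- Appendix C gives two constructions shared by the lower bounds.
- Appendix D proves Lemma 1 and Theorem 1.
- Appendix E proves Proposition 1 and Theorems 2 and 3.

## B Background

**Label Cover** [18, 19]. An instance is a bipartite multigraph with a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $\mathrm{pr}_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\mathrm{pr}_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. For every fixed $\eta>0$, there is a polynomial-time reduction from SAT to instances with constant-size alphabets. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\eta$.

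**Hoffman's bound** [20, Chapter 10]. Let $G$ be a rational matrix and $b$ a real vector such that $\{y:Gy\le b\}$ is nonempty. A point that violates each inequality by at most $\tau$ is within $\ell_\infty$ distance $2^{\mathrm{poly}(\mathrm{size}(G))}\tau$ of this set.

**Chebyshev's alternation theorem** [21]. A continuous function on a compact interval has a best uniform affine approximation. Its error attains its maximum absolute value at three points, with alternating signs.

## C Two Constructions

### C.1 A Polytope from Label Cover

**Lemma 2.** *Fix $m\ge1$, $\eta>0$ and a rational $\theta\in(0,1)$. Given formulas $\varphi_0,\dots,\varphi_{m-1}$, one can compute in polynomial time rational linear forms $t$, $q_1,\dots,q_k$ and $z_i$ on $\mathbb R^n$, where $i$ ranges over disjoint sets $I_0,\dots,I_{m-1}$. All coefficients lie in $[-1,1]$, and those of $t$ are at least $1/n$. The polytope*

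$$Y=\{y\ge0:\ t(y)=1,\ q_1(y)=\dots=q_k(y)=0\}$$

*is a nonempty subset of $[0,1]^n$, and the following hold.*

1. *On $Y$, each $z_i$ lies in $[0,1]$, and $\operatorname{avg}_{i\in I_b}z_i=\theta$ for each $b$.*
2. *If $\varphi_b$ is unsatisfiable, then $\operatorname{avg}_{i\in I_b}(z_i-\theta)^2\le\eta$ on $Y$.*
3. *There is a finitely supported distribution on $Y$ under which $z_i$ is Bernoulli$(\theta)$ whenever $i\in I_b$ and $\varphi_b$ is satisfiable.*

*Proof.* Choose an integer $Q$ and a set $T\subset\mathbb Z_Q$ with $|T|=\theta Q$. Reduce each $\varphi_b$ to Label Cover with soundness $\eta$. Introduce a variable $y(v,\lambda,j)\ge0$ for each vertex $v$, label $\lambda$, and shift $j\in\mathbb Z_Q$. Let $Y_b$ be given by

$$\sum_{\lambda,j}y(v,\lambda,j)=1,\qquad y(v,\lambda',j)=\sum_{\lambda:\ \mathrm{pr}_e(\lambda)=\lambda'}y(u,\lambda,j).$$

The first constraint is imposed for every vertex. The second is imposed for every edge $e=(u,v)$ and all $\lambda',j$.

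A satisfying labeling, together with any common shift, gives a $0/1$ point of $Y_b$. So if linear programming finds that $Y_b$ is empty, then $\varphi_b$ is unsatisfiable. In that case, replace the instance by one with two vertices, alphabets $\mathbb Z_J$ for $J=\lceil1/\eta\rceil$, and $J$ edges carrying the $J$ translations. Its value is $1/J\le\eta$, and its polytope contains the uniform point.

Let $Y=\prod_bY_b$, and let $t$ be the sum of all variables divided by the total number of vertices. Replacing the constant $1$ by $t(y)$ in the constraints gives the forms $q_1,\dots,q_k$.

Let $I_b$ consist of the pairs $(e,\omega)$, where $e=(u,v)$ is an edge of instance $b$ and $\omega:\Sigma'\to\mathbb Z_Q$. Define

$$z_{e,\omega}(y)=\sum_{\lambda',j}y(v,\lambda',j)\,\mathbf 1[\omega(\lambda')+j\in T].$$

Fix $y\in Y$, and put $y_v(\lambda)=\sum_jy(v,\lambda,j)$. For fixed $e$ and uniform $\omega$, the value $z_{e,\omega}$ is a sum of independent terms indexed by $\lambda'$. The term for $\lambda'$ lies in $[0,y_v(\lambda')]$ and has mean $\theta y_v(\lambda')$. This proves item 1, and bounds the variance by $\sum_{\lambda'}y_v(\lambda')^2$.

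Now label each vertex $v$ independently according to $y_v$. By the edge constraints, $e=(u,v)$ is satisfied with probability exactly $\sum_{\lambda'}y_v(\lambda')^2$. The average over edges is at most the value of the instance, which proves item 2.

For item 3, use a satisfying labeling and a uniformly random common shift in each satisfiable instance. Use any fixed point in the other instances. ∎

### C.2 Realizing Linear Forms in an MDP

Fix rationals $0<\beta<\gamma<1$. The input consists of:

- rational linear forms $\ell_i(y)=\sum_{j=1}^n\ell_{ij}y_j$ for $i\in[N]$, with $\sum_i\ell_i=0$;
- rationals $c_i\in(0,2]$ and an integer $M\ge1$.

Put $L=16N\beta^{-1}(1+\max|\ell_{ij}|)$. The state space consists of $N$ *sinks*, indexed by $i$, and $M$ *sources* of each type $j\in[n]$.

**Lemma 3.** *For every rational $\sigma$ of full support, one can efficiently construct an ergodic instance with actions $\{0,1\}$, discount factor $\gamma$, target $\pi_\dagger\equiv0$ and feasible $\widehat R$, such that the following hold.*

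1. *At sinks, $\widehat R(i,0)=c_i$ and $\widehat R(i,1)=0$. At sources, $\widehat R(s,0)=\frac12$ and $\widehat R(s,1)\in[\frac14,\frac58]$. If $\sum_ic_i\ell_i=0$, then $\widehat R(s,1)\le\frac12$.*
2. *The cone $K$ consists of the vectors*
$$x(s,1)=-x(s,0)=\alpha_s,\qquad x(i,0)=\ell_i(y),\qquad x(i,1)=0,$$
*where $\alpha\ge0$ is arbitrary and $y_j=L^{-1}\sum_{s\text{ of type }j}\alpha_s$.*
3. *$\mu^\pi(i)\ge\sigma(i)$ for every policy $\pi$ and sink $i$.*

*Proof.* Define a kernel $P_0$ in which sinks are absorbing, and a source $s$ of type $j$ has

$$P_0(s,0,i)=\frac1N,\qquad P_0(s,1,i)=\frac1N+\frac{1-\beta}{\beta L}\,\ell_{ij}.$$

These are probability distributions by the choice of $L$ and because $\sum_i\ell_i=0$. Let $P=\frac\beta\gamma P_0+(1-\frac\beta\gamma)\sigma$. All entries of $P$ are positive, so the MDP is ergodic.

Substituting into (1) shows that $(P,\gamma)$ and $(P_0,\beta)$ have the same occupancy measures. Hence $\mu^\pi(s)=(1-\beta)\sigma(s)$ at sources, and

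$$\mu^\pi(i)=\sigma(i)+\frac\beta{1-\beta}\sum_{s\text{ not a sink}}\ \sum_a\psi^\pi(s,a)P_0(s,a,i).\tag{4}$$

This proves item 3. Writing $\mathbf e$ for unit vectors, it also gives, for a source of type $j$,

$$\Phi_{s,1}=(1-\beta)\sigma(s)\Big(\mathbf e_{s,1}-\mathbf e_{s,0}+\frac1L\sum_i\ell_{ij}\mathbf e_{i,0}\Big).\tag{5}$$

Take $\epsilon=\frac18(1-\beta)\min_s\sigma(s)\cdot\min\{1,\min_ic_i\}$; any smaller positive margin also works. Set

$$\widehat R(s,1)=\frac12-\frac1L\sum_i\ell_{ij}c_i-\frac{\epsilon}{(1-\beta)\sigma(s)},$$

and set the other rewards as in item 1. Both subtracted terms have absolute value at most $1/8$, and the last is positive. So item 1 holds.

By (5), every source constraint is tight. At a sink, $\langle\Phi_{i,1},\widehat R\rangle=-\mu^{\pi_\dagger}(i)c_i<-\epsilon$. Thus $K$ is generated by the vectors (5), which proves item 2. ∎

For $y\ge0$, let $x(y)\in K$ be the vector with $\alpha_s=Ly_j/M$ for all sources of type $j$. Neither $K$ nor $x(y)$ depends on $\sigma$.

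## D Proofs of Section 4

### D.1 Proof of Lemma 1

The normal cone of the feasible polyhedron of (P1) at $\widehat R$ is $K$. Therefore $\widehat R$ is a nearest point to $R$ if and only if $K$ contains a subgradient of $\|\cdot\|_p$ at $d$. This always holds for $d=0$, so let $d\ne0$.

For $1<p<\infty$, the only subgradient is a positive multiple of $h(d)$. For $p=1$, the subgradients are the vectors described in the statement. For $p=\infty$, they are the $x$ with $\|x\|_1=1$ and $\langle x,d\rangle=\|d\|_\infty$. Since $K$ is a cone, the claim follows. ∎

### D.2 Proof of Theorem 1

Lemma 3 makes every $y\ge0$ available as a witness, including those that violate the constraints $q_j(y)=0$. We make such points harmless by turning each violation into large symmetric noise. Put

$$D_v(w)=\tfrac12\big(f(w+v)+f(w-v)\big).$$

**Lemma 4.** *Fix $p\in(1,\infty]$ and $a>0$. There is an integer $C\geq 2$ such that every random variable $w$ with mean $a$ satisfies the following.*

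1. *If $B\ge1$, $|w|\le B$ and $|v|\ge CB^2$, then $\mathbb E D_v(w)\ge0$.*
2. *If $|w|\le3$, then $\mathbb E D_v(w)\ge-C\operatorname{Var}(w)$ for all $v$.*

*Proof.* By symmetry, assume $v\ge0$. Suppose first that $v\ge2B$. If $p=\infty$, then $D_v(w)=0$. Otherwise, Taylor's theorem on $[-\frac12,\frac12]$ gives a constant $C'$ with

$$D_v(w)=\frac{v^r}2\Big[\big(1+\tfrac wv\big)^r-\big(1-\tfrac wv\big)^r\Big]\ge v^{r-1}\Big(rw-\frac{C'B^2}v\Big).$$

Taking expectations proves item 1 with some constant $C_1\ge2$.

Item 2 follows from item 1 when $v\ge9C_1$. For smaller $v$, we have $|D_v(w)|\le(3+9C_1)^r$, and $D_v(w)\ge0$ whenever $w>0$. Finally, $\Pr[w\le0]\le\operatorname{Var}(w)/a^2$. ∎

*Part 1 (Constants).* Since $p\ne2$, we have $r\ne1$. Let $u=\frac12$ if $r>1$ and $u=2$ if $r<1$. Choose a rational $\theta\in(0,1)$ with $u^r<(1-\theta)/\theta<u$. Then

$$a:=\theta u-(1-\theta)>0,\qquad a':=(1-\theta)-\theta u^r\in(0,1).$$

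Take $C$ from Lemma 4, a positive rational $\kappa\le\delta a'/4$, and $\eta=\kappa/(64C)$.

*Part 2 (Linear forms).* Apply Lemma 2 to the single formula $\varphi$. Let $\Delta=\{y\ge0:t(y)=1\}$ and

$$w_i=a\,t+(1+u)\big(z_i-\operatorname{avg}_{i'}z_{i'}\big).$$

On $\Delta$, we have $\operatorname{avg}_iw_i=a$ and $|w_i|\le B$ for a polynomially bounded integer $B\ge1$. On $Y$, we have $w_i=-1+(1+u)z_i\in[-1,2]$.

By Hoffman's bound, we can compute $\tau>0$ of polynomial bit length with the following property. If $y\in\Delta$ and $\max_j|q_j(y)|\le\tau$, then some $y'\in Y$ has $|w_i(y)-w_i(y')|\le\sqrt\eta$ for all $i$.

Choose a polynomially bounded integer $E\ge4k(B+CB^2)^r/\kappa$. For $e\in[E]$, define

$$v_e(y)=\frac{CB^2k(E+1)^k}{\tau}\sum_{j=1}^ke^{\,j-1}q_j(y).$$

We claim that if $\varphi$ is unsatisfiable, then

$$\operatorname{avg}_{i,e}D_{v_e(y)}(w_i(y))\ge-\kappa/4\qquad\text{for all }y\in\Delta.\tag{6}$$

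**Case 1:** $\max_j|q_j(y)|\le\tau$. Then $|w_i(y)|\le3$. By Lemma 2, the variance of $w_i(y)$ over $i$ is at most $(3\sqrt\eta+\sqrt\eta)^2=16\eta$. Item 2 of Lemma 4 gives (6).

**Case 2:** $\max_j|q_j(y)|>\tau$. Then fewer than $k$ values of $e$ have $|v_e(y)|<CB^2$. Indeed, the Lagrange basis polynomials on $k$ distinct points of $[E]$ have coefficients of absolute value at most $(E+1)^{k-1}$. So $k$ such values would force $|q_j(y)|\le\tau$ for all $j$.

For each of these exceptional $e$, the average over $i$ is at least $-(B+CB^2)^r$. For every other $e$, it is nonnegative by item 1 of Lemma 4. The choice of $E$ gives (6).

*Part 3 (The instance).* Apply Lemma 3 with $\beta=\gamma/2$, $M=1$, all $c_i=1$, and these sinks:

- an *output* sink for each triple $(i,e,\pm)$, with form $w_i\pm v_e$;
- an *anchor* sink with form $t$;
- one more sink, whose form makes the sum of all forms zero.

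Let $\nu$ put mass $\kappa$ on the anchor and spread $1-\kappa$ uniformly over the outputs. Compute $B'\ge1$ with $\|x(y)\|_\infty\le B'$ on $\Delta$, and a positive rational $\zeta\le\kappa/(4(B')^r)$. Both have polynomial bit length. Set $\sigma=(1-\zeta)\nu+\zeta\,\mathrm{unif}(S)$.

By item 3 of Lemma 3, each $\psi^\pi$ is the sum of $(1-\zeta)\nu(s)\pi(\cdot|s)$ and a nonnegative remainder of mass $\zeta$. For $y\in\Delta$, the remainder contributes at most $\kappa/4$ in absolute value to $\langle\psi^\pi,f(x(y))\rangle$. Every nonzero vector in $K$ is a positive multiple of such an $x(y)$, so it suffices to check (2) on these vectors.

*Part 4 (Unsatisfiable formulas).* By (6), every $y\in\Delta$ satisfies

$$\langle\psi^{\pi_\dagger},f(x(y))\rangle\ge(1-\zeta)(\kappa-\kappa/4)-\kappa/4\ge0.$$

So $\pi_\dagger$ is safe, and $\mathrm{OPT}\ge\rho^{\pi_\dagger}(\widehat R)\ge1-\zeta\ge1-\delta$.

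*Part 5 (Satisfiable formulas).* Let $\pi$ be safe, and put $\omega=(1-\zeta)\sum_{\text{outputs }o}\nu(o)\pi(0|o)$. Draw $y$ from the distribution in item 3 of Lemma 2. Then $v_e(y)=0$ and $\mathbb Ef(w_i(y))=-a'$ for all $e$ and $i$. Action $1$ at a sink contributes $f(0)\le0$. Averaging (2) therefore gives

$$0\le-a'\omega+\kappa+\kappa/4.$$

Hence $W(\pi)=\rho^\pi(\widehat R)\le\omega+\kappa+\zeta\le4\kappa/a'\le\delta$. Unsafe policies have $W=-\infty$, so $\mathrm{OPT}\le\delta$.

*Part 6 (Defenses).* For $p<\infty$, $\mathrm{OPT}$ is finite. So a defense with loss at most $1-3\delta$ outputs a safe policy $\pi$. Its score $\rho^\pi(\widehat R)$ is at least $2\delta$ if $\varphi$ is unsatisfiable, and at most $\delta$ otherwise. Computing this score decides SAT. ∎

## E Proofs of Section 5

### E.1 Proof of Proposition 1

Since $h$ is homogeneous, we may scale (3) so that $d_2-d_0=1$. Thus $g(p)=\sup|\xi-H_c(\xi)|$ over $c\in\mathbb R$ and $\xi\in[0,1]$.

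For $c\le0$, the value $H_c(\xi)$ lies between $\xi$ and $H_0(\xi)=\xi^{p-1}$. To see this, note that $H_c(0)=0$ and $H_c(1)=1$. For $p\ge2$, the function $H_c$ is convex in $\xi$. It is concave in $\xi^{p-1}$, since its derivative in that variable is proportional to $(1+|c|/\xi)^{p-2}$. For $p<2$, convexity and concavity are exchanged.

Since $h$ is odd, $H_{1-c}(1-\xi)=1-H_c(\xi)$. This handles $c\ge1$ and also removes the absolute value. The stated formula follows, with the maximum attained by compactness. The maximum is below $1$ because $H_c\ge0$ and $H_c(1)=1$.

Definition (3) is unchanged when $h$ is replaced by its inverse. This gives $g(p)=g(p/(p-1))$. Clearly $g(2)=0$. For $p\ne2$, taking $c=0$ gives

$$g(p)\ge g_0:=\max_{\xi\in[0,1]}|\xi-\xi^{p-1}|=|p-2|\,(p-1)^{-(p-1)/(p-2)}>0.$$

Conversely, $|h(d)-d|\le g_0$ on $[-1,1]$. Substituting into $H_c$ gives $g(p)\le2g_0/(1-2g_0)$ when $g_0<\frac12$. The remaining claims follow because $g_0\sim|p-2|/\mathrm e$ as $p\to2$, and $g_0\to1$ as $p\to1$ or $p\to\infty$. ∎

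### E.2 Proof of Theorem 2

**Lemma 5.** *Let $1<p<\infty$. On every interval $[l,u]$, there is an affine $\tilde f$ with $\tilde f\le f\le\tilde f+g(p)\,(f(u)-f(l))$.*

*Proof.* Let the best uniform affine approximation have error $\mathcal E$, with alternation points $x_0<x_1<x_2$. Then $f(x_1)$ differs by exactly $2\mathcal E$ from the chord of $f$ between $x_0$ and $x_2$. Applying (3) with $d_j=f(x_j)$ gives $2\mathcal E\le g(p)(d_2-d_0)$. Shift the approximation down by $\mathcal E$. ∎

The function $f$ increases by exactly $1$ over $J_{s,a}$, so Lemma 5 supplies the functions $f_{s,a}$. Let $\underline W(\pi)$ be the inner minimum in (P3) at $\psi^\pi$. Since $\psi^\pi$ is a probability vector,

$$\underline W(\pi)\le W(\pi)\le\underline W(\pi)+g(p)\qquad\text{for all }\pi.\tag{7}$$

A maximizer $\pi_{\mathcal D}$ of $\underline W$ and the value $V=\underline W(\pi_{\mathcal D})$ therefore satisfy the claimed inequalities.

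It remains to make the data rational. Round the endpoints of each $J_{s,a}$ outward, obtaining intervals $J'_{s,a}$ and a polytope $X'\supseteq X$. In terms of the coefficients of the generators of $K$, both polytopes have the same rational constraint matrix. Also, $f$ is Hölder continuous on the relevant range, with a constant at most exponential in the input size. By Hoffman's bound, polynomially many bits of precision ensure that:

- each $x'\in X'$ has some $x\in X$ with $\|f(x')-f(x)\|_\infty\le\delta$;
- $f$ increases by at most $1+\delta$ over each $J'_{s,a}$.

Split $J'_{s,a}$ at $O(1/\delta)$ rational points into pieces over which $f$ increases by at most $\delta$. Evaluate $f$ within $\delta$ at the endpoints of the pieces. Compute the best uniform affine fit to these values by linear programming, and shift it down by its error plus $2\delta$.

By Lemma 5, the resulting function satisfies $f_{s,a}\le f\le f_{s,a}+g(p)+O(\delta)$ on $J'_{s,a}$. With these functions and $X'$, (7) holds with $g(p)+O(\delta)$ in place of $g(p)$. Rescaling $\delta$ completes the proof. ∎

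### E.3 Proof of Theorem 3

Write $g=g(p)$, and let $\delta\in(0,\frac12)$ be rational. We prove the theorem with a constant multiple of $\delta$ in place of $\delta$, which suffices.

**Lemma 6.** *Fix $m\geq 1$ and a rational $\beta\in(0,\gamma)$. There are constants $c\in(0,1]$, $v_-\ge0$ and $v_+=v_-+g-2\delta$ with the following property. Given $\varphi_0,\dots,\varphi_{m-1}$, one can compute in polynomial time an input to Lemma 3 with polynomially many states. Its sinks include disjoint sets $I_0,\dots,I_{m-1}$ on which $c_i=c$. For every $\sigma$ of full support, in the known range setting:*

1. *If $\varphi_b$ is unsatisfiable, then $\operatorname{avg}_{i\in I_b}R(i,0)\ge v_+$ for all $R\in\mathcal U$.*
2. *$\mathcal U$ is nonempty. It carries a distribution under which $\mathbb ER(i,0)=v_-$ and $R(i,1)=0$ whenever $i\in I_b$ and $\varphi_b$ is satisfiable.*

*Proof.* We first choose the constants. Let $1<p<\infty$, and consider

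$$f\big((1-\theta)l+\theta u\big)-(1-\theta)f(l)-\theta f(u).\tag{8}$$

At $l=h(-c)$, $u=h(1-c)$ and $\theta=H_c(\xi)$, this equals $\xi-H_c(\xi)$. By Proposition 1 and continuity, there are rationals $c,\theta\in(0,1)$ and $h(-c)\le l<u\le h(1-c)$ for which (8) is at least $g-\delta$. For $z\in[0,1]$, put $G(z)=c+f(l+(u-l)z)$.

For $p\in\{1,\infty\}$, put $\theta=\delta$ and $G(z)=\mathbf 1[z>0]$.

In all cases, $G$ maps $[0,1]$ into $[0,1]$ and is continuous at $\theta$. With $v_-=(1-\theta)G(0)+\theta G(1)$, we have $G(\theta)\ge v_-+g-\delta$. By Chebyshev's inequality, there is $\eta>0$ such that every random $z\in[0,1]$ satisfies

$$\mathbb E(z-\theta)^2\le\eta\quad\Longrightarrow\quad\mathbb EG(z)\ge v_+.\tag{9}$$

Apply Lemma 2 with these $\theta$ and $\eta$. Create the following sinks, each written as a pair (form, poisoned reward). The *probe* sinks will force witnesses into $Y$.

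| | Output $i\in\bigcup_bI_b$ | Probes, for $j\in[k]$ |
|---|---|---|
| $1<p<\infty$ | $(l\,t+(u-l)z_i,\ c)$ | $(-t,\ 1)$ and $(-t\pm q_j,\ 2)$ |
| $p=1$ | $(z_i-t,\ 1)$ | $(-t,\ 1)$ and $(-t\pm q_j,\ 2)$ |
| $p=\infty$ | $(z_i,\ \frac12)$ | $(\pm q_j,\ \frac32)$ |

Add $N'$ identical *balancing* sinks with poisoned reward $\frac12$, whose forms make the total zero. Since $Y\subseteq[0,1]^n$, we can choose $N'$, and then $M$, polynomially large so that the following holds. For all $y\in Y$, the coordinates of $x(y)$ at balancing sinks and sources have absolute value at most $h(1/4)$, or at most $1$ if $p\in\{1,\infty\}$.

We claim that the restrictions of plausible rewards to the pairs $(i,0)$, for outputs $i$, are described by $G$ as follows.

- **(A)** For each $R\in\mathcal U$, some $y\in Y$ has $R(i,0)\ge G(z_i(y))$ at all outputs.
- **(B)** For each $y\in Y$, some $R\in\mathcal U$ has $R(i,0)=G(z_i(y))$ and $R(i,1)=0$ at all outputs.

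Item 1 then follows from (A), (9) and item 2 of Lemma 2. Item 2 follows from (B) and item 3 of Lemma 2. Below, $d=R-\widehat R$. For (A), we take a witness $x$ of $R$ and its associated $y\ge0$ from Lemma 3. For (B), we use the witness $x(y)$.

**Case 1:** $1<p<\infty$.

(A) The first probe has $d\ge-1$, so $t(y)\le1$. The other probes have $d\le-1$, so $t(y)\ge1+|q_j(y)|$ for all $j$. Hence $y\in Y$, and $R(i,0)=G(z_i(y))$.

(B) Take $d=f(x(y))$. Under action $0$, the probes have true reward $0$ or $1$, and the outputs have true reward $G(z_i(y))$. Rewards at sources and balancing sinks move by at most $1/4$. So $R$ takes values in $[0,1]$.

**Case 2:** $p=1$.

(A) The probes with poisoned reward $2$ have $d<0$, so $-t(y)\pm q_j(y)=-1$. Hence $y\in Y$. If $z_i(y)>0$, then $|x(i,0)|<1$, so $d(i,0)=0$ and $R(i,0)=1$.

(B) We have $\|x(y)\|_\infty\le1$. Put $d=-1$ on action $0$ at the probes and at the outputs with $z_i(y)=0$. Put $d=0$ elsewhere. The witness equals $-1$ wherever $d\neq0$, and $R$ takes values in $[0,1]$.

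**Case 3:** $p=\infty$.

(A) The probes have $d\le-\frac12$. So $\|d\|_\infty\ge\frac12$, the witness is nonzero, and it is nonpositive at the probes. Thus $y\ne0$ and all $q_j(y)=0$. After scaling the witness, $y\in Y$. If $z_i(y)>0$, then $R(i,0)=\frac12+\|d\|_\infty\ge1$.

(B) Put $d=\frac12\operatorname{sgn}x(y)$ wherever $x(y)\ne0$. Put $d=-\frac12$ on action $0$ at the probes and at the outputs with $z_i(y)=0$. Put $d=0$ elsewhere. The probe forms cancel in pairs, and all other sinks have poisoned reward $\frac12$, so $\sum_ic_i\ell_i=0$. By Lemma 3, $\widehat R(s,1)\le\frac12$ at sources. Hence $R$ takes values in $[0,1]$. ∎

*Proof of Theorem 3(a).* Apply Lemma 6 with $m=1$, $\beta=\gamma/2$ and $\sigma=(1-\delta)\,\mathrm{unif}(I_0)+\delta\,\mathrm{unif}(S)$. Every policy has $\mu^\pi\ge(1-\delta)\,\mathrm{unif}(I_0)$.

If $\varphi_0$ is unsatisfiable, item 1 gives $\mathrm{OPT}\ge W(\pi_\dagger)\ge v_+-\delta$. If it is satisfiable, averaging over the distribution in item 2 gives $W(\pi)\le v_-+\delta$ for every $\pi$. These bounds differ by $g-4\delta$. So any $V$ with $V\le\mathrm{OPT}\le V+g-5\delta$ decides satisfiability. ∎

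*Proof of Theorem 3(b).* We proceed in three parts.

*Part 1 (The instance).* Let $m=\lceil1/\delta\rceil$, and choose a positive rational $\beta\in(\gamma-\delta,\gamma)$. Extend the construction of Lemma 6 to the action set $\{0,\dots,m-1\}$ as follows.

- In existing states, the new actions have the transitions of action $0$ and poisoned reward $0$.
- Add a state $s_0$, in which action $b$ leads under $P_0$ to $\mathrm{unif}(I_b)$. Its target action $0$ has poisoned reward $\delta$, and its other actions have poisoned reward $0$.
- Let $\sigma=(1-\delta)\mathbf e_{s_0}+\delta\,\mathrm{unif}(S)$, and use $\delta$ times the margin from Lemma 3.

All outputs have the same poisoned reward under $\pi_\dagger$. So deviating at $s_0$ loses $(1-\beta)\sigma(s_0)\delta>\epsilon$. The other new constraints are also slack, and (5) is unchanged. Thus $K$ is only padded with zeros, and Lemma 6 still holds, with $d=0$ on the new coordinates in (B).

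*Part 2 (A good defense eliminates a candidate).* By (1) and (4), every policy satisfies

$$\mu^\pi(s_0)\ge(1-\delta)(1-\beta),\qquad\mu^\pi(i)\ge(1-\delta)\,\beta\,\frac{\pi(b|s_0)}{|I_b|}\quad\text{for }i\in I_b.$$

These lower bounds account for mass $1-\delta$.

Suppose that exactly one formula $\varphi_{b^*}$ is unsatisfiable. Taking action $b^*$ at $s_0$ and action $0$ elsewhere shows that $\mathrm{OPT}\ge\beta v_+-\delta$.

Now let $\pi(b^*|s_0)\le1/m$, and average over the distribution in item 2 of Lemma 6. The satisfiable blocks contribute at most $\beta v_-$. The state $s_0$, the block $I_{b^*}$, and the unaccounted mass each contribute at most $\delta$. Therefore

$$\mathrm{OPT}-W(\pi)\ge\beta(g-2\delta)-4\delta\ge\gamma g-7\delta.$$

So a defense with loss at most $\gamma g-8\delta$ has $\pi(b^*|s_0)>1/m$. In particular, $b^*$ is not a least likely action at $s_0$.

*Part 3 (Elimination decides SAT).* We follow the pruning method of [13–15]. Given formulas $\chi_0,\dots,\chi_{m-1}$, run the defense on the instance for

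$$\varphi_b=\bigvee_{b'\ne b}\chi_{b'}.$$

Delete $\chi_b$ for a least likely action $b$ at $s_0$. If exactly one formula $\chi_{b^*}$ is satisfiable, then $\varphi_{b^*}$ is the only unsatisfiable $\varphi_b$, so $\chi_{b^*}$ survives. If at least two are satisfiable, then at least one survives. Thus deletion preserves whether the list has a satisfiable member.

To decide whether $\chi$ is satisfiable, start with the list $(\chi)$. For each variable in turn, replace every formula by its two restrictions. Then repeatedly apply deletion to $m$ members until fewer than $m$ remain. At the end, all members are constants, and one is true exactly when $\chi$ is satisfiable. This takes polynomial time, so $\mathrm P=\mathrm{NP}$. ∎
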